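# Exact fit for linear mixed models at a cost set by the genealogy

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact association scan refits a linear mixed model (LMM) for each of $m$ SNPs and $p$ phenotypes. With $n$ individuals and a full-rank kinship matrix, current methods spend order $n$ operations on every test and order $n^2$ on every SNP. We show that shared ancestry can remove a factor of $n$ from both costs.

Let $E$ be $m$ plus the least number of mutations and recombinations that explain the sample. Assume phased haplotypes, fully observed phenotypes, a fixed number of kinship matrices and a bounded range for the variance ratios. Our algorithm finds the global maxima of all $mp$ likelihoods to precision $\epsilon$ in $\tilde O((n+p)(E+n^2))$ operations of exact arithmetic. Here $\tilde O$ hides logarithmic factors, which include all dependence on $\epsilon$. No genealogy is supplied or inferred, and unimodality is not assumed.

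For neutral sequence data on any pedigree, the expectation of $E$ is at most $2+\rho/\mu$ times that of $m$, where $\rho/\mu$ is the ratio of the recombination and mutation rates. When $E=O(m)$, $m\ge n^2$ and $p\ge n$, a test takes polylogarithmic time. For kinship matrices computed from the genotypes, the $n^2$ term can be traded for a factor that depends on a single eigenvalue. For unphased genotypes the bounds hold in expectation with $En^{1/3}$ in place of $E$, and polynomial preprocessing lowers the exponent $1/3$ to any positive constant.

## 1 Introduction

Genetic association studies rely on the LMM to adjust for population structure and relatedness. In an exact analysis the variance components are estimated afresh for every SNP and phenotype. A multiomics study has so many such pairs that the cost of one fit decides whether exact analysis is feasible.

One response is approximation. EMMAX reuses the null variance components (Kang et al., 2010), BOLT-LMM also shares one calibration factor among SNPs (Loh et al., 2015), and fastGWA makes the kinship matrix sparse (Jiang et al., 2019). Shortcuts of this kind can visibly change test statistics in related samples (Guan and Levy, 2024; Leonard et al., 2026). Even these methods read the genotypes of a SNP again for every phenotype.

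A second response is to speed up the exact fit. Rotating by the eigenvectors of the kinship matrix makes each likelihood evaluation linear in $n$ (Lippert et al., 2011; Zhou and Stephens, 2012; Pirinen et al., 2013). Guan and Levy (2024) combined the rotation with a fast iteration, IDUL, designed for many phenotypes. With $t$ iterations and a fixed number of covariates, its cost is
$$O\big(n^3+pn^2+mn^2+t\,mpn\big). \tag{1}$$
Their argument for reaching the global maximum is asymptotic, and on a given dataset the likelihood can have several local maxima (Gross et al., 2012). Lavine et al. (2015) locate the global maximum of a single two-variance model by branch and bound. Grid-LMM handles several kinship matrices by sharing factorizations over a grid, whose spacing limits its accuracy (Runcie and Crawford, 2019).

A separate line of work uses the genealogy of the sample. Given a tree sequence, or a related graph built from phased data, the genotype matrix can be multiplied by a vector without visiting its entries (Ralph et al., 2020; DeHaas et al., 2025). This has been applied to linear regression, randomized mixed-model computation and prediction (Zhu et al., 2024; Lee et al., 2025). To our knowledge it has not given exact per-SNP fits, or a guarantee for unphased genotypes.

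In this paper we present PEG (polynomial expansion on genealogies) and PEG†, its version for unphased data. Both allow a fixed number of kinship matrices and a bounded range of variance ratios. Up to logarithmic factors, PEG replaces the last two terms of (1) by $En+Ep$, and it returns global maxima to a prescribed precision on every dataset. There are two main ingredients. The first reduces all the fits for one phenotype to polylogarithmically many products with the unrotated genotype matrix. The second makes those products fast without phasing, although finding a most parsimonious phasing is NP-hard (Lancia et al., 2004).

## 2 Results

### 2.1 The model and the exact scan

Let $\mathbf G\in\{0,1,2\}^{n\times m}$ hold the genotypes in genome order. For a column $\mathbf x$ of $\mathbf G$ and a fully observed phenotype $\mathbf y$, we fit
$$\mathbf y\sim \mathrm{MVN}_n\big(\mathbf W\mathbf a+\mathbf x\beta,\ \sigma^2\mathbf H(\eta)\big),\qquad \mathbf H(\eta)=\mathbf I+\sum_{l=1}^k\eta_l\mathbf K_l,\qquad \eta\in[0,U]^k. \tag{2}$$
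The covariate matrix $\mathbf W$ has $c\ge0$ independent columns, and the $\mathbf K_l$ are positive semidefinite. Both are shared by all tests. The data need not follow (2).

An *exact scan* with tolerance $0<\epsilon\le1$ flags the pairs for which $(\mathbf W,\mathbf x,\mathbf y)$ has dependent columns. For every other pair it returns:

1. for both maximum likelihood (ML) and REML, the global maximum of the log-likelihood to within $\epsilon$, and a point $\hat\eta$ whose log-likelihood is within $\epsilon$ of that maximum;
2. the likelihood ratio statistic for $\beta=0$ to within $\epsilon$;
3. at each returned $\hat\eta$, the estimate of $\beta$ to within $\epsilon$ standard errors, and its standard error to relative error $\epsilon$.

We count exact arithmetic operations, comparisons, square roots and logarithms at unit cost. Put
$$\kappa=2+U\sum_l\mathrm{tr}(\mathbf K_l),\qquad L=\log(n\kappa/\epsilon).$$
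Throughout, $n\ge2$, $k$ is fixed, and $\tilde O$ hides a factor $L^{O(k)}$.

### 2.2 The genealogical size

Consider finite trees that have the $2n$ sampled haplotypes among their leaves. Subdividing an edge, attaching an unsampled leaf, and the inverses of these operations are *free changes*. A *recombination* deletes one edge and rejoins the two pieces by a new edge, producing another such tree.

A *genealogy* assigns a tree to every SNP and links consecutive trees by free changes and recombinations. It also marks some edges of each tree as *mutations*, so that haplotypes joined by an unmarked path carry the same allele at that SNP. Define
$$E=m+\min\{\text{number of mutations}+\text{number of recombinations}\}. \tag{3}$$
The minimum is over all genealogies, and for unphased data also over all phasings. A miscalled allele adds at most one event, and a phase switch error adds at most two.

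A star tree shows that always $E\le(2n+1)m$. Inheritance makes $E$ far smaller. For complete sequence data from a neutral chromosome on any pedigree whose founders carry no variants, Proposition 2 gives
$$\mathbb E[E]\le(2+\rho/\mu)\,\mathbb E[m]. \tag{4}$$
The pedigree may be arbitrarily deep, so this covers any population structure, inbreeding or family sampling. In humans $\rho/\mu$ is of order one.

### 2.3 The PEG algorithm

The likelihoods depend on a pair only through $\mathbf x^t\mathbf P\mathbf x$, $\mathbf x^t\mathbf P\mathbf y$ and $\mathbf y^t\mathbf P\mathbf y$. Here $\mathbf P(\eta)$ is the inverse covariance with the covariates projected out (Methods). PEG proceeds as follows.

**S0** Cut the SNPs into $\lceil m/n\rceil$ consecutive blocks of at most $n$ SNPs, and halve each block repeatedly down to single SNPs. In every resulting window, merge identical haplotypes. This gives a circuit for multiplying by $\mathbf G^t$.

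**S1** Cut $[0,U]^k$ into cells on which $\mathbf H$ changes by a factor of at most $17/16$. On each cell, approximate $\mathbf P$ by a polynomial $\tilde{\mathbf P}(\eta)$, and do the same for the log-determinants.

**S2** Pass the coefficients of the $n$ columns of $\tilde{\mathbf P}$ through the circuit to obtain $\mathbf x^t\tilde{\mathbf P}\mathbf x$ for all SNPs.

**S3** For each phenotype, pass the coefficients of $\tilde{\mathbf P}\mathbf y$ through the circuit to obtain $\mathbf x^t\tilde{\mathbf P}\mathbf y$ for all SNPs.

**S4** For each pair, assemble a polynomial approximation of the log-likelihood on each cell and maximize it globally.

The genotypes are never rotated, because rotation would hide the repetition that S0 uses. Step S4 involves no vector of length $n$.

### 2.4 Efficiency of PEG

For phased data and arbitrary kinship matrices, PEG takes
$$\tilde O\big((n+p)(E+n^2)\big) \tag{5}$$
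operations (Theorem 8). The terms $n^3+pn^2$ are already present in (1). If $E=O(m)$ and $m\ge n^2$, then (5) is $\tilde O(nm+mp)$, which is the size of the genotype matrix plus the size of the output. For the 5757 individuals studied by Guan and Levy, $n^2$ is about 33 million, a number of variants on the scale of whole-genome sequencing.

For larger cohorts the $n^2$ term matters, and it can be avoided when every kinship matrix is a *genetic relatedness matrix*. By this we mean a matrix $(\mathbf G-\mathbf 1\mathbf z^t)\mathbf D(\mathbf G-\mathbf 1\mathbf z^t)^t$, with a given centering vector $\mathbf z$ and a nonnegative diagonal matrix $\mathbf D$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_l\mathbf K_l$, with $\lambda_i=0$ for $i>n$. The cost is then
$$\tilde O\Big((n+p)(E+n+nc)\sqrt{1+U\lambda_{\lfloor m/n\rfloor+1}}\Big). \tag{6}$$

The $\lfloor m/n\rfloor$ strongest axes of structure do not enter the square root. Suppose that $E+n+nc=O(m)$. Then (6) is $\tilde O(nm+mp)$ whenever $U\lambda_{\lfloor m/n\rfloor+1}$ is polylogarithmic. If we assume instead only that $U=O(1)$ and the traces are $O(n)$, then (6) is $\tilde O((n+p)(m+n\sqrt m))$.

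### 2.5 The PEG† algorithm

Without phase, a window with $h$ haplotypes can contain order $h^2$ distinct genotypes, so merging identical rows is much less effective. Genotypes, however, satisfy short additive identities. For example, individuals with haplotype pairs $ab$, $bc$, $cd$ and $da$ have genotype rows satisfying
$$\mathbf g_{ab}+\mathbf g_{cd}=\mathbf g_{bc}+\mathbf g_{da}.$$
This identity can be checked without knowing any haplotype.

Write $\mathbf g_i^w$ for row $i$ of $\mathbf G$ restricted to a window $w$. PEG† uses the same windows as PEG and replaces S0 by the following steps.

**R0** Choose an integer $g\ge1$. Give every block the list of all individuals.

**R1** In a window $w$, start with an empty set $D_w$. For each $i$ in the incoming list, look for members of $D_w$, with repetition allowed, such that
$$\mathbf g_i^w+\mathbf g_{b_1}^w+\dots+\mathbf g_{b_{g-1}}^w=\mathbf g_{a_1}^w+\dots+\mathbf g_{a_g}^w. \tag{7}$$

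**R2** If they exist, record the identity. Otherwise add $i$ to $D_w$.

**R3** When the list is exhausted, pass $D_w$ to both halves of $w$ and repeat there.

**R4** Assemble the recorded identities into a circuit.

To see why few rows are kept, regard individuals as edges between their unknown haplotypes, as in Brown and Harrower (2006). The kept edges contain no short even cycle, and such a graph is sparse. This is the counting argument for greedy spanners (Althöfer et al., 1993), applied to a graph that the algorithm never sees.

### 2.6 Efficiency of PEG†

For fixed $g$, bounds (5) and (6) hold for unphased genotypes with $En^{1/(g+1)}$ in place of $E$, after preprocessing in expected polynomial time. The output is always correct.

For $g=2$ the preprocessing is absorbed in the other terms. The total expected cost with arbitrary kinship matrices is then
$$\tilde O\big((n+p)(En^{1/3}+n^2)\big). \tag{8}$$
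Taking $g=\lceil\log_2 n\rceil$ recovers the phased bounds, but the preprocessing becomes quasi-polynomial.

### 2.7 Why the genealogy is needed

On unrestricted data an exact scan computes a Boolean matrix product. Take $c=0$, zero kinship, and arbitrary 0/1 genotypes and phenotypes. Include two extra individuals on which every $\mathbf x$ equals $(1,0)$ and every $\mathbf y$ equals $(0,1)$, so that no pair is flagged. The likelihood ratio statistic is
$$-n\log\Big(1-\frac{(\mathbf x^t\mathbf y)^2}{\mathbf x^t\mathbf x\;\mathbf y^t\mathbf y}\Big).$$
It is zero if $\mathbf x^t\mathbf y=0$ and at least $1/n$ otherwise, so tolerance $1/(3n)$ reveals the product. Any polynomial saving over $mpn$ for all genotype matrices would therefore be a fast Boolean matrix multiplication algorithm.

## 3 Discussion

The term $mpn$ in (1) is linear in each dimension of the study and may look unavoidable. It can be avoided because the genotype matrix is produced by far fewer events than it has entries, and because refitting the variance components needs only polylogarithmically many products with that matrix per phenotype. The second fact (Theorem 7) holds for any real matrix. A better circuit for the genotypes therefore gives a better exact scan.

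The guarantee also differs in kind from convergence of an iteration. It needs no starting value, no large-sample argument and no assumption on the phenotype distribution. It covers kinship matrices that cannot be diagonalized together. It concerns the computed statistics, and does not address whether their reference distributions are accurate.

The results have limits. They count exact operations, and we have neither analyzed rounding nor implemented the algorithms. The logarithmic factor grows exponentially with $k$, and it may outweigh the gain at moderate sample sizes. Phenotypes with different missing individuals need separate runs, and the genealogical bounds do not cover imputed dosages. When distant values of $\eta$ have nearly equal maximal likelihood, either may be returned.

We did not obtain the phased bound for unphased data with polynomial preprocessing. Whether this is possible is the main question left open.

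## 4 Methods

### 4.1 Likelihoods

Let $\boldsymbol\Pi$ be the orthogonal projection onto the complement of the columns of $\mathbf W$, and put
$$\bar{\mathbf H}(\eta)=\mathbf I+\sum_l\eta_l\boldsymbol\Pi\mathbf K_l\boldsymbol\Pi,\qquad \mathbf P=\boldsymbol\Pi\bar{\mathbf H}^{-1}\boldsymbol\Pi.$$
We use the standard identities (Searle et al., 1992)
$$\mathbf P=\mathbf H^{-1}-\mathbf H^{-1}\mathbf W(\mathbf W^t\mathbf H^{-1}\mathbf W)^{-1}\mathbf W^t\mathbf H^{-1},\qquad |\bar{\mathbf H}|=\frac{|\mathbf H|\,|\mathbf W^t\mathbf H^{-1}\mathbf W|}{|\mathbf W^t\mathbf W|}.$$
Write $s_{xy}=\mathbf x^t\mathbf P\mathbf y$, and define $s_{xx}$ and $s_{yy}$ likewise. Put $\Delta=s_{xx}s_{yy}-s_{xy}^2$ and $\nu=n-c-1$. The residual sum of squares is $\Delta/s_{xx}$. Omitting the usual constants, the profiled ML, REML and null log-likelihoods are given by
$$\begin{aligned}
-2f_{ml}&=\log|\mathbf H|+n\log\Delta-n\log s_{xx},\\
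-2f_{re}&=\log|\bar{\mathbf H}|+\nu\log\Delta-(\nu-1)\log s_{xx},\\
-2f_0&=\log|\mathbf H|+n\log s_{yy}.
\end{aligned}\tag{9}$$
The likelihood ratio statistic is $2(\max f_{ml}-\max f_0)$. The effect estimate is $\hat\beta=s_{xy}/s_{xx}$, with standard error $\sqrt{\Delta/\nu}\,/s_{xx}$. A pair is flagged exactly when $\Delta=0$.

### 4.2 Haplotypes in a window

Let $h(w)$ be the number of distinct haplotypes on a window $w$ of consecutive SNPs. For unphased data, use a phasing that attains (3). The following is a form of the haplotype bound of Myers and Griffiths (2003).

**Lemma 1.** *For every family of disjoint windows, $\sum_w h(w)\le E$.*

The windows in S0 form $O(\log n)$ levels of disjoint windows. There are fewer than $2m$ of them, and together they satisfy
$$\sum_w h(w)=O(E\log n). \tag{10}$$

**Proposition 2.** *Fix a finite pedigree and $n$ individuals in it. Suppose that the founders carry no mutations. Each meiosis starts from an independently chosen parental haplotype, and has crossovers and mutations along a chromosome given by independent Poisson processes of rates $\rho$ and $\mu>0$. Let the SNPs be all mutations carried by some but not all sampled haplotypes. Then (4) holds.*

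### 4.3 Circuits for the genotype matrix

A *circuit* for $\mathbf G$ is an acyclic network with $m$ inputs, $n$ outputs and weighted wires. Each non-input node holds the weighted sum of its predecessors, and input $\mathbf b$ produces output $\mathbf G\mathbf b$. Its size $S$ counts nodes and wires, so $S\ge m+n$.

Evaluating a circuit takes $O(S)$ operations. The entry $G_{ij}$ is the total weight of the paths from input $j$ to output $i$. Reversing the wires therefore multiplies by $\mathbf G^t$ at the same cost.

**Lemma 3.** *From phased haplotypes, a circuit of size $O(n+E\log n)$ can be built deterministically in $O(nm)$ operations.*

This construction is an instance of multiplication by a grammar-compressed matrix (Ferragina et al., 2022). The bound resembles that of Ralph et al. (2020), but it requires no genealogy as input.

**Theorem 4.** *For every integer $g\ge1$, steps R0–R4 build from unphased genotypes a circuit of size $O(S_g)$, where*
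$$S_g=g\big(n+En^{1/(g+1)}\log n\big).$$
*They have a randomized implementation that is always correct and takes $O\big((n+n^{g-1}\log n)S_g\big)$ expected operations.*

### 4.4 Cells and polynomial expansions

Suppose that $\mathbf G$ has a given circuit of size $S$, and that each $\mathbf K_l$ can be multiplied by a vector in $T$ operations. Choose any integer $R\ge S+T+nc$, and put
$$r=\lfloor R/n\rfloor,\qquad \gamma=\sqrt{1+U\lambda_{r+1}}.$$

Divide $[0,U]$ at the points $t_0=0$, $t_1=U/(16\kappa)$ and $t_{j+1}=\min(U,17t_j/16)$. This gives $J=O(\log\kappa)$ intervals. A *cell* is a product of $k$ of them.

Consider a cell with lower corner $\eta^0$ and side lengths $\ell_l$. Each $\ell_l$ either equals $t_1$ or is at most $\eta^0_l/16$. Since $t_1\sum_l\mathbf K_l\preceq\mathbf I/16$, throughout the cell we have
$$\sum_l\ell_l\mathbf K_l\preceq\tfrac1{16}\mathbf H(\eta^0),\qquad \mathbf H(\eta^0)\preceq\mathbf H(\eta)\preceq\tfrac{17}{16}\mathbf H(\eta^0). \tag{11}$$
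The same holds for $\bar{\mathbf H}$, with $\boldsymbol\Pi\mathbf K_l\boldsymbol\Pi$ in place of $\mathbf K_l$.

**Lemma 5.** *Let $\mathbf A$ be $\mathbf H(\eta^0)$ or $\bar{\mathbf H}(\eta^0)$. In $\tilde O(nR)$ deterministic operations one can prepare a symmetric operator $\mathbf B$ with*
$$\tfrac{15}{16}\mathbf A^{-1}\preceq\mathbf B\preceq\tfrac{17}{16}\mathbf A^{-1}$$
*that can be applied to a vector in $\tilde O(R\gamma)$ operations.*

The proof combines deflation (Nicolaides, 1987) with a deterministic form of the power scheme (Halko et al., 2011).

**Lemma 6.** *Let $d=O(L)$ be a positive integer and let $\delta=4^{-d}$. On every cell there is a symmetric matrix polynomial $\tilde{\mathbf P}$ of degree less than $d$ with*
$$(1-\delta)\mathbf P(\eta)\preceq\tilde{\mathbf P}(\eta)\preceq(1+\delta)\mathbf P(\eta). \tag{12}$$
*A setup of $\tilde O(nR\gamma)$ operations produces, on every cell, polynomials of degree less than $d$ within $4kJn\delta$ of $\log|\mathbf H|$ and $\log|\bar{\mathbf H}|$. After it, the coefficients of $\tilde{\mathbf P}(\eta)\mathbf v$ on all cells take $\tilde O(R\gamma)$ operations for any vector $\mathbf v$.*

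Expansions of inverses in their parameters are familiar from differential equations (Cohen et al., 2011). What matters here is that the error in (12) is relative. It controls $\Delta$ even when a SNP is nearly collinear with the covariates or the phenotype.

### 4.5 From matrix products to global maxima

**Theorem 7.** *Let $\mathbf G$ be any real $n\times m$ matrix with a given circuit, and let $R$ and $\gamma$ be as in Section 4.4. For fixed $k$, an exact scan of $p$ phenotypes over $[0,U]^k$ can be computed deterministically in $\tilde O((n+p)R\gamma)$ operations.*

**Theorem 8.** *Consider the exact scan of Section 2.1, with fixed $k$ and fully observed phenotypes.*

1. *Given phased haplotypes and arbitrary positive semidefinite kinship matrices, it can be computed deterministically within the bound (5).*
2. *Given phased haplotypes and genetic relatedness matrices, it can be computed deterministically within the bound (6).*
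3. *Given only unphased genotypes, fix $g\ge1$ and put $E_g=En^{1/(g+1)}$. Both statements hold with $E_g$ in place of $E$, after randomized preprocessing that is always correct and has expected cost $\tilde O((n+n^{g-1})(E_g+n))$.*

All proofs are in the Appendices.

## 5 Appendices

### 5.1 Proof of Lemma 1

Fix a genealogy attaining (3), and go through the events inside a window in order. We maintain a partition of the haplotypes into groups whose spanned subtrees in the current tree are vertex-disjoint. At the first SNP we start with one group.

An edge that is marked or deleted lies in at most one spanned subtree. If it lies in one, split that group according to the two sides of the edge. The two new subtrees are disjoint and lie inside the old one. No spanned subtree now uses the edge, so deleting it and rejoining the pieces changes none of them.

Free changes also preserve disjointness. An unsampled leaf lies in no spanned subtree, and a subdividing vertex lies in one exactly when the subdivided edge does.

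After the mutations at a SNP are processed, every group is connected by unmarked paths, so its members agree at that SNP. Groups are never merged. The members of a final group therefore agree on the whole window, and $h(w)$ is at most one plus the number of events inside $w$. There are at most $m$ disjoint windows, and they share no events. Summing proves the lemma. □

### 5.2 Proof of Proposition 2

At position $t$, join every non-founder haplotype to the parental haplotype from which it is copied. Join the founder haplotypes to a common root, and attach a leaf to each sampled haplotype. This gives a tree. Almost surely, all events occur at distinct positions.

For a non-founder haplotype $v$, let $I_v(t)$ indicate that some but not all sampled leaves lie below $v$. This process depends only on the meioses that produce the descendants of $v$. It is thus independent of the crossovers and mutations in the meiosis that produces $v$.

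A mutation in that meiosis is a SNP exactly when $I_v(t)=1$. Hence
$$\mathbb E[m]=\mu\sum_v\int\mathbb E[I_v(t)]\,dt.$$
Each SNP is explained by one marked edge.

A crossover with $I_v(t)=0$ leaves the subtree spanned by the sample unchanged, so it amounts to free changes. A crossover with $I_v(t)=1$ replaces the edge above $v$ and is one recombination. The expected number of these is
$$\rho\sum_v\int\mathbb E[I_v(t)]\,dt=(\rho/\mu)\,\mathbb E[m].$$
Substituting this genealogy in (3) gives (4). □

### 5.3 Proof of Lemma 3

For each window $w$ and each distinct haplotype $\mathbf u$ on it, create a node holding $\sum_{j\in w}u_jb_j$. On a single SNP this node needs at most one wire. On a longer window it is the sum of one node from each half.

Output $i$ sums, over all blocks, the nodes for the two haplotypes of individual $i$. This uses $2n\lceil m/n\rceil\le2(m+n)$ wires. By (10), the size is $O(n+E\log n)$.

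To build the circuit, label the haplotypes of each window by integers at most $2n$, working upward from single SNPs. Two haplotypes agree on a window exactly when their labels agree on both halves. Sorting these pairs of labels by counting sort takes $O(n)$ operations, and there are fewer than $2m$ windows. □

### 5.4 Proof of Theorem 4

*The number of kept rows.* Fix a phasing attaining (3) and a window $w$, and write $h=h(w)$. Form a multigraph whose vertices are the $h$ haplotypes, with one edge joining the two haplotypes of each individual in $D_w$.

An identity of the form (7) with fewer than $g$ terms on each side can be padded to $g$ terms by adding a kept row to both sides. Thus no edge is repeated, and there are at most $h$ loops.

There is also no cycle of even length $2l\le2g$. In such a cycle, the rows of the odd-numbered edges and the rows of the even-numbered edges have the same sum, namely the sum of the haplotypes on the cycle. The edge inserted last would then have satisfied (7).

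Choose a bipartite subgraph containing at least half of the edges that are not loops. It has no cycle of length at most $2g$. We claim that it has at most $h(h^{1/g}+1)$ edges. Otherwise, repeatedly deleting vertices of degree at most $h^{1/g}+1$ leaves a nonempty graph whose minimum degree exceeds $h^{1/g}+1$. From any of its vertices there are more than $h$ non-backtracking walks of length $g$. Two of them share an endpoint, which gives a cycle of length at most $2g$, a contradiction.

Hence $|D_w|\le h+2h(h^{1/g}+1)\le5h^{1+1/g}$. Since also $|D_w|\le n$,
$$|D_w|\le\big(5h^{1+1/g}\big)^{g/(g+1)}n^{1/(g+1)}\le5\,h(w)\,n^{1/(g+1)}. \tag{13}$$

*The circuit.* For each $i\in D_w$, create a node holding $\sum_{j\in w}G_{ij}b_j$. On a single SNP this takes one wire. Otherwise, in each half of $w$, row $i$ was either kept or expressed by (7) as a signed sum of $2g-1$ kept rows. The node therefore needs at most $2(2g-1)$ wires.

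In the same way, each output needs at most $2g-1$ wires per block. By (10) and (13), the size is $O(S_g)$.

*Finding the identities.* Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $\{1,\dots,4mn^{2g}\}$. Replace each row $\mathbf g_i^w$ by the fingerprint $\sum_{j\in w}G_{ij}\omega_j$. Computing all fingerprints takes $O(nm)$ operations.

Keep the $g$-fold sums of fingerprints from $D_w$ in a balanced search tree, together with the tuples that produce them. To test (7), look up the left side for every $(g-1)$-tuple. A window whose incoming list has length $N_w$ needs $O(N_wn^{g-1})$ insertions and lookups, each costing $O(g\log n)$. Since
$$\sum_wN_w\le m+n+2\sum_w|D_w|=O(S_g/g),$$
the total cost of these searches is $O(n^{g-1}S_g\log n)$.

Every true identity holds for the fingerprints, so (13) and the running time hold for every draw. A given false identity passes with probability at most $1/(4mn^{2g})$, and there are fewer than $2mn^{2g}$ candidates. The circuit is thus correct with probability at least $1/2$.

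We check it by applying the reversed circuit to the $n$ unit vectors and comparing with $\mathbf G$, at cost $O(nS_g)$. If the check fails, we draw again. The expected number of draws is at most two. □

### 5.5 Proof of Lemma 5

Computing $(\mathbf W^t\mathbf W)^{-1}$ takes $O(nc^2)=O(nR)$ operations. A product with $\mathbf A$ then costs $O(R)$. By monotonicity and interlacing of eigenvalues, the eigenvalues $\theta_1\ge\dots\ge\theta_n$ of $\mathbf A$ lie in $[1,\kappa]$, and $\theta_i\le\gamma^2$ for $i>r$.

Put $q=\lceil\log_2n\rceil$. For a trial value $b\ge1$, go through the columns of $\mathbf A^q$. Keep a column if its distance from the span of those already kept exceeds $(2b)^q$. Abandon the trial if more than $r\log_2\kappa$ columns are kept. With Gram–Schmidt, a trial costs $\tilde O(nR+n^2r)=\tilde O(nR)$.

Suppose that $b\ge\gamma^2$ and that $s$ columns have been kept. Their parallelepiped is the image of an $s$-dimensional unit cube under $\mathbf A^q$. Bounding its volume from both sides gives
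$$(2b)^{qs}\le\prod_{i\le s}\theta_i^q\le(\kappa^rb^s)^q.$$
Thus $s\le r\log_2\kappa$, and the trial is not abandoned. Trying $b=1,2,4,\dots$ therefore succeeds with some $b\le2\gamma^2$, after $O(\log\kappa)$ trials.

Let the columns of $\mathbf Z$ be an orthonormal basis of the resulting span, and put $\mathbf Q=\mathbf Z\mathbf Z^t$. Every column of $\mathbf A^q$ is within $(2b)^q$ of this span. For a unit vector $\mathbf v$ orthogonal to it, Jensen's inequality gives
$$\mathbf v^t\mathbf A\mathbf v\le\big(\|\mathbf A^q\mathbf v\|^2\big)^{1/(2q)}\le2b\,n^{1/(2q)}\le4b.$$

Define $\mathbf N=\mathbf Q\mathbf A\mathbf Q+4b(\mathbf I-\mathbf Q)$. For any $\mathbf u$, write $\mathbf u_1=\mathbf Q\mathbf u$ and $\mathbf u_2=\mathbf u-\mathbf u_1$. Using $\|\mathbf u_2\|^2\le\mathbf u^t\mathbf A\mathbf u$, we obtain
$$\begin{aligned}
\mathbf u^t\mathbf A\mathbf u&\le2\mathbf u_1^t\mathbf A\mathbf u_1+2\mathbf u_2^t\mathbf A\mathbf u_2\le2\,\mathbf u^t\mathbf N\mathbf u,\\
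\mathbf u^t\mathbf N\mathbf u&\le2\mathbf u^t\mathbf A\mathbf u+12b\|\mathbf u_2\|^2\le14b\,\mathbf u^t\mathbf A\mathbf u.
\end{aligned}$$
So the eigenvalues of $\mathbf N^{-1}\mathbf A$ lie in $[1/(14b),2]$. Moreover,
$$\mathbf N^{-1}=\mathbf Z(\mathbf Z^t\mathbf A\mathbf Z)^{-1}\mathbf Z^t+(\mathbf I-\mathbf Q)/(4b).$$
Since $\mathbf Z$ has at most $\min(n,r\log_2\kappa)$ columns, this operator can be prepared in $\tilde O(nR)$ operations and applied in $\tilde O(R)$.

A rescaled Chebyshev polynomial $\pi$ of degree $O(\sqrt b)$ satisfies $\pi(0)=1$ and $|\pi|\le1/16$ on $[1/(14b),2]$. Set $\psi(t)=(1-\pi(t))/t$ and $\mathbf B=\psi(\mathbf N^{-1}\mathbf A)\mathbf N^{-1}$. Then
$$\mathbf A^{1/2}\mathbf B\mathbf A^{1/2}=\mathbf I-\pi(\mathbf A^{1/2}\mathbf N^{-1}\mathbf A^{1/2}),$$
which proves symmetry and the stated inequalities. The Chebyshev recurrence applies $\mathbf B$ with $O(\gamma)$ products with $\mathbf A$ and $\mathbf N^{-1}$. □

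### 5.6 Proof of Lemma 6

Fix a cell, and let $\mathbf A(\eta)$ be either $\mathbf H(\eta)$ or $\bar{\mathbf H}(\eta)$. Take $\mathbf B$ from Lemma 5, and put $\mathbf F=\mathbf I-\mathbf B^{1/2}\mathbf A(\eta)\mathbf B^{1/2}$. By (11), the eigenvalues of $\mathbf I-\mathbf F$ lie in $[15/16,(17/16)^2]$, so $\|\mathbf F\|\le1/4$. Define
$$\mathbf M(\eta)=\sum_{j=0}^{d-1}(\mathbf I-\mathbf B\mathbf A(\eta))^j\mathbf B=\mathbf B^{1/2}(\mathbf I-\mathbf F)^{-1}(\mathbf I-\mathbf F^d)\mathbf B^{1/2}.$$
Since $\mathbf A^{-1}=\mathbf B^{1/2}(\mathbf I-\mathbf F)^{-1}\mathbf B^{1/2}$ and $\|\mathbf F^d\|\le\delta$,
$$(1-\delta)\mathbf A^{-1}\preceq\mathbf M\preceq(1+\delta)\mathbf A^{-1}.$$
Taking $\mathbf A=\bar{\mathbf H}$ and $\tilde{\mathbf P}=\boldsymbol\Pi\mathbf M\boldsymbol\Pi$ gives (12).

A vector polynomial of degree less than $d$ has at most $d^k$ coefficients. Multiplying it by $\mathbf I-\mathbf B\mathbf A(\eta)$ takes $O(d^k)$ products with $\mathbf B$, $\boldsymbol\Pi$ and the $\mathbf K_l$. There are fewer than $d$ such steps on each of the $J^k$ cells. The coefficients of $\tilde{\mathbf P}\mathbf v$ therefore cost $\tilde O(R\gamma)$.

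For the determinant, put
$$\Lambda(\eta)=-\sum_{j=1}^{d-1}\frac1j\,\mathrm{tr}\big[(\mathbf I-\mathbf B\mathbf A(\eta))^j\big].$$
Its coefficients are obtained by applying the same recursion to the $n$ unit vectors, at cost $\tilde O(nR\gamma)$. The series for $\mathrm{tr}\log(\mathbf I-\mathbf F)$ gives
$$\big|\Lambda(\eta)-\log|\mathbf B|-\log|\mathbf A(\eta)|\big|\le2n\delta.$$
Thus $\Lambda(\eta)-\Lambda(\eta^0)$ is within $4n\delta$ of $\log|\mathbf A(\eta)|-\log|\mathbf A(\eta^0)|$.

Finally, $\log|\mathbf A(0)|=0$. Every lower corner is reached from the origin in at most $k(J-1)$ steps, each running along an edge of a cell from that cell's lower corner. Adding the approximate increments supplies the constant term, with total error at most $4kJn\delta$. □

### 5.7 Proof of Theorem 7

Let $d\ge3$ be the least integer for which $\delta=4^{-d}$ satisfies
$$(2kJ+5)\,n\delta\le\epsilon/8.$$
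Then $d=O(L)$. Apply Lemma 6, and use a tilde for quantities computed with $\tilde{\mathbf P}$.

*The three inner products.* For SNP $j$,
$$\tilde s_{xy}=(\mathbf G^t\tilde{\mathbf P}\mathbf y)_j,\qquad \tilde s_{xx}=\sum_{i=1}^n(\mathbf G^t\mathbf e_i)_j\,(\mathbf G^t\tilde{\mathbf P}\mathbf e_i)_j,\qquad \tilde s_{yy}=\mathbf y^t\tilde{\mathbf P}\mathbf y,$$
where $\mathbf e_i$ is the $i$th unit vector. We apply $\tilde{\mathbf P}$ to $n+p$ vectors and pass every coefficient through the reversed circuit. This gives all three polynomials for every pair and cell in $\tilde O((n+p)R\gamma)$ operations. Since $R\ge m$, it remains to finish each pair in $L^{O(k)}$ operations.

*A polynomial log-likelihood.* Restricting (12) to the span of $\mathbf x$ and $\mathbf y$ and taking determinants gives
$$(1-\delta)^2\Delta\le\tilde\Delta\le(1+\delta)^2\Delta.$$
Also, $\tilde s_{xx}$ and $\tilde s_{yy}$ have relative error at most $\delta$. The pairs to be flagged are exactly those with $\tilde\Delta(\eta^0)=0$. For all others, $\nu\ge1$ and the arguments of the logarithms in (9) are positive.

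Let $\phi$ be $\tilde\Delta$, $\tilde s_{xx}$ or $\tilde s_{yy}$. By (11) and $\delta\le1/64$,
$$\tfrac34<\big(\tfrac{16}{17}\big)^2\big(\tfrac{63}{65}\big)^2\le\frac{\phi(\eta)}{\phi(\eta^0)}\le\big(\tfrac{65}{63}\big)^2<\tfrac54.$$
Put $z=\phi(\eta)/\phi(\eta^0)-1$. Replacing $\log\phi(\eta)$ by
$$\log\phi(\eta^0)+\sum_{j=1}^{d-1}(-1)^{j+1}z^j/j$$
adds an error of at most $2\delta$. The total error is then at most $6\delta$ for $\log\Delta$, and at most $4\delta$ for each of $\log s_{xx}$ and $\log s_{yy}$.

Substitute these polynomials, and those for the log-determinants, in (9). For each $f\in\{f_{ml},f_{re},f_0\}$, this takes $L^{O(k)}$ operations and gives a polynomial $\tilde f$ of degree at most $2d^2$. On the cell it satisfies
$$|\tilde f-f|\le\tfrac12(4kJn\delta+10n\delta)\le\epsilon/8. \tag{14}$$

*Continuity.* Let $\eta$ and $\eta'$ lie in the cell, with $|\eta_l-\eta_l'|\le\zeta\ell_l$ for every $l$. By (11), each of $\mathbf H(\eta)$ and $\mathbf H(\eta')$ is at most $1+\zeta/16$ times the other. The same holds for $\bar{\mathbf H}$, and hence for $\mathbf P$. Equation (9) gives
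$$|f(\eta)-f(\eta')|\le\tfrac12(n+2n+n)\,\zeta/16=n\zeta/8. \tag{15}$$

*Global maximization.* We use the following result of Renegar (1992, Theorem 1.1). Whether $s$ polynomial inequalities of degree at most $D$ in $k$ real variables have a common solution can be decided with $(sD)^{O(k)}$ arithmetic operations and comparisons, for $D\ge2$. In particular, whether $\tilde f\ge z$ somewhere in a given box can be decided in $L^{O(k)}$ operations.

By (14) and (15), the maximum of $\tilde f$ on a cell lies in $[\tilde f(\eta^0),\tilde f(\eta^0)+n)$. With $O(L)$ decisions, bisection finds $z$ such that $z\le\max\tilde f<z+\epsilon/8$. Let $z^*$ be the largest of these values over all cells. Then
$$z^*-\epsilon/8\le\max_{[0,U]^k}f\le z^*+\epsilon/4.$$
This gives each maximum to within $\epsilon/4$, and the likelihood ratio statistic to within $\epsilon$.

In the cell that produced $z^*$, halve the box along each coordinate in turn, always keeping a half in which $\tilde f\ge z^*$ has a solution. After $O(kL)$ decisions, side $l$ has length at most $\epsilon\ell_l/n$. By (14) and (15), any point $\hat\eta$ of the remaining box satisfies
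$$f(\hat\eta)\ge z^*-\epsilon/4\ge\max f-\epsilon/2.$$

*The effect and its standard error.* At $\hat\eta$, put $\mathbf v=\mathbf y-\hat\beta\mathbf x$. Then $\mathbf x^t\mathbf P\mathbf v=0$ and $\mathbf v^t\mathbf P\mathbf v=\Delta/s_{xx}$. By (12),
$$\Big|\frac{\tilde s_{xy}}{\tilde s_{xx}}-\hat\beta\Big|=\frac{|\mathbf x^t(\tilde{\mathbf P}-\mathbf P)\mathbf v|}{\tilde s_{xx}}\le\frac{\delta}{1-\delta}\,\frac{\sqrt\Delta}{s_{xx}}.$$
This is at most $2\delta\sqrt n\le\epsilon$ standard errors. The computed standard error differs from the true one by a factor between $(1-\delta)/(1+\delta)$ and its reciprocal, so its relative error is at most $3\delta\le\epsilon$. □

### 5.8 Proof of Theorem 8

For phased data, Lemma 3 gives a circuit of size $S=O(n+E\log n)$ in $O(nm)=O(nE)$ operations.

For arbitrary kinship matrices, $T=O(n^2)$ and $nc\le n^2$. Choose $R=O(S+n^2)$ with $R\ge n^2$. Then $r\ge n$ and $\gamma=1$, so Theorem 7 gives (5).

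A genetic relatedness matrix is applied by one product with $\mathbf G^t$, one product with $\mathbf G$ and $O(m+n)$ further operations. Thus $T=O(S)$, and we can take $R=O(S+nc)$. Since $R\ge m$, we have $\gamma^2\le1+U\lambda_{\lfloor m/n\rfloor+1}$, and Theorem 7 gives (6).

For unphased data, use the circuit of Theorem 4 in the same two arguments. For fixed $g$ its size is $\tilde O(n+E_g)$, and its expected construction cost is the one stated. □
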